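# Exact Minimax Rates for Normalized Radial Basis Function Networks With Arbitrarily Many Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least squares regression over normalized Gaussian radial basis function networks is shown to attain the minimax rate $n^{-2p/(2p+d)}$, without a logarithmic factor, for every smoothness $p>0$ and every design distribution on a ball. All weights, centers, and receptive fields are learned, and the number of nodes is neither bounded nor penalized. The exact order of the metric entropy of these networks is determined. They are consistent under the same necessary and sufficient bandwidth conditions as the classical kernel estimate, and this fails for a family of kernels with lighter tails.**

***Index Terms*—Covering numbers, empirical risk minimization, minimax rates, normalized radial basis function networks, over-parameterization.**

## I. Introduction

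NORMALIZED radial basis function (NRBF) networks go back to Moody and Darken [16] and Specht [19]. Such a network is a kernel regression estimate whose sample points, responses, and bandwidths have become trainable parameters. With the Gaussian kernel, the same ratio appears in softmax attention and in gated mixtures of experts.

We study **NRBF networks** of the form

$$f(x)=\frac{\sum_{i=1}^k w_iK(q_i(x))}{\sum_{i=1}^k K(q_i(x))},\qquad q_i(x)=(x-c_i)^TA_i(x-c_i) \tag{1}$$

under the following conditions, where $R>1$ and $B>0$ are fixed and $L\ge1$.

i) Kernel condition: $K(v)=e^{-v}$, unless stated otherwise.

ii) Center condition: $c_i\in\mathbb R^d$ and $\|c_i\|\le R$.

iii) Receptive field condition: $A_i$ is symmetric and positive definite, with $\lambda_{\max}(A_i)\le L$.

iv) Weight condition: $|w_i|\le B$.

Thus $h=L^{-1/2}$ is the smallest admissible bandwidth. Let $\mathcal F(k,L)$ be the class of networks with at most $k$ nodes. Our subject is the class

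$$\mathcal F(L):=\bigcup_{k=1}^\infty\mathcal F(k,L).$$

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. Denote by $\mu$ the distribution of $X$, by $\|\cdot\|_\mu$ the norm of $L_2(\mu)$, and by $r(x)=\mathbf E[Y\mid X=x]$ the regression function. Put

$$J(f)=\mathbf E|f(X)-Y|^2,\qquad J_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2.$$

A **least squares estimate** over a class is a measurably chosen member $\hat f_n$ whose empirical risk $J_n$ is within $1/n$ of the infimum. Estimates are **weakly (strongly) consistent** if $\|\hat f_n-r\|_\mu\to0$ in probability (almost surely).

Xu *et al.* [25] and Krzyżak and Niemann [12] analyzed networks with centers at the data points. Krzyżak and Schäfer [13] proved consistency when all parameters are learned, and left the rate of convergence open. For the Gaussian kernel they let all bounds grow with $n$, and their conditions include $B_n^4k_nR_n^2L_n/n\to0$. The factor $k_n$ counts parameters, and the factor $R_n^2L_n$ pays for the small denominators in (1). Recent oracle inequalities for mixtures of experts [9] also count parameters.

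For ReLU networks, Nagler [17] obtained the exact minimax rate for every smoothness, using architectures whose size is tied to $n$. Yang and Zhou [26] allowed shallow ReLU networks of arbitrary width under a norm constraint. Their rate carries a logarithmic factor and covers $p<(d+3)/2$.

We show that the number of nodes of an NRBF network need not be controlled at all. Least squares over $\mathcal F(L_n)$ attains the exact minimax rate for every $p>0$. So does least squares over $\mathcal F(k_n,L_n)$ for every sufficiently large $k_n$, which answers the question in [13] for the Gaussian kernel. To our knowledge, no such result was known for empirical risk minimization over a class of fully trained networks of unbounded width.

The difficulty is that normalization produces features much finer than the bandwidth. Two nodes already give $B\tanh(2Lx^{(1)})$, which varies on the scale $h^2$. A fixed grid at this scale has $h^{-2d}$ cells. We show that each network needs only $O(h^{-d})$ cells, of a shape determined by its denominator, and that $\exp(O(h^{-d}))$ partitions serve all networks. We then treat the denominator as a multiplier of low complexity acting on a linear space, which removes the logarithm from the rate.

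The closest result on capacity is that of Sui *et al.* [21]. Using convexity of the log-partition function, they approximate a given attention matrix with inverse temperature $\beta$ to accuracy $\epsilon$ by a matrix of rank $O((1+\beta/\epsilon^2)^{d/2})$. We need logarithmic dependence on $\epsilon$ and uniformity over all denominators. Entropy bounds for Gaussian mixtures go back to Ghosal and van der Vaart [7]. At fixed bandwidth, logarithms of mixtures are treated in [8], and local entropy is used in [3] and [24] to remove logarithmic factors in density estimation.

Section II states the results, Section III develops the tools, and Section IV contains the proofs.

## II. Optimal and Consistent Estimation Algorithms

Let $S$ be the closed unit ball of $\mathbb R^d$ and $\|\cdot\|_\infty$ the supremum norm on $S$. The letters $c,C,C'$ denote positive constants that may change from line to line and never depend on $n$, $k$, $L$, or $t$. In Theorems 1, 2, and 4 we assume that $n\ge6$ and that, almost surely,

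$$X\in S,\qquad \|r\|_\infty\le B,\qquad \mathbf E\big[e^{\lambda(Y-r(X))}\mid X\big]\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\mathbb R). \tag{2}$$

The role of the number of parameters is played by

$$D(L,t):=\big((L+t)\,t\big)^{d/2}.$$

*Theorem 1:* Assume (2). For all $L,t\ge1$,

$$\mathbf E\sup_{f\in\mathcal F(L)}\Big\{\|f-r\|_\mu^2-2\big(J_n(f)-J_n(r)\big)\Big\}\le C(B^2+\sigma^2)\Big(\frac{D(L,t)}n+e^{-t}\Big) \tag{3}$$

where $C$ depends only on $d$ and $R$.

Suppose that $\hat f_n\in\mathcal F(L)$ satisfies $J_n(\hat f_n)\le J_n(f_0)+1/n$ for a nonrandom function $f_0$. Since $\mathbf E[J_n(f_0)-J_n(r)]=\|f_0-r\|_\mu^2$, the choice $t=\log n$ gives

$$\mathbf E\|\hat f_n-r\|_\mu^2\le2\|f_0-r\|_\mu^2+C\,\frac{D(L,\log n)}n. \tag{4}$$

Write $p=l+\beta$ with $l\in\mathbb N_0$ and $0<\beta\le1$. Let $\mathcal H(p,H)$ consist of the functions $\mathbb R^d\to[-B/2,B/2]$ whose partial derivatives up to order $l$ are bounded by $H$, and whose derivatives of order $l$ are $\beta$-Hölder with constant $H$.

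For $L\ge2$, let $\mathcal G(L)\subset\mathcal F(L)$ be the class of **lattice networks**. They have $A_i=LI$ and one center at each point of

$$(\pi/\theta)\mathbb Z^d\cap RS,\qquad \theta=2\sqrt{(p+d)L\log L}, \tag{5}$$

so that only the weights are free.

We also define a **data-splitting estimate**. Compute least squares estimates over $\mathcal F(2^j)$, $1\le j\le2\log_2n$, from the first $\lceil n/2\rceil$ observations. Then select the one with the smallest empirical risk on the remaining observations.

*Theorem 2:* Assume (2) and $r\in\mathcal H(p,H)$, where $p>0$. Let $2\le L_n\asymp n^{2/(2p+d)}/\log n$. Then

$$\mathbf E\|\hat f_n-r\|_\mu^2\le Cn^{-2p/(2p+d)} \tag{6}$$

uniformly in $r$ and $\mu$, for each of the following estimates:

a) any $\hat f_n\in\mathcal F(L_n)$ with $J_n(\hat f_n)\le\min_{f\in\mathcal G(L_n)}J_n(f)+1/n$;

b) any least squares estimate over $\mathcal F(L_n)$, or over $\mathcal F(k_n,L_n)$ with $k_n\ge C'n^{d/(2p+d)}$;

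c) the data-splitting estimate, which does not use $p$, $H$, or $\sigma$.

The rate (6) is minimax optimal by Stone [20]. Part a) does not require a global minimum. Minimization over $\mathcal G(L_n)$ is a convex quadratic program. Starting from its solution, one may move centers, reshape receptive fields, and add nodes for as long as one likes. Provided that ii)–iv) hold and the empirical risk does not increase, the estimate remains optimal.

The next result gives the size of the class. Let $N(\epsilon,\mathcal F)$ be the covering number with respect to $\|\cdot\|_\infty$.

*Theorem 3:* For all $L,t\ge1$ we have $\log N(Be^{-t},\mathcal F(L))\le CtD(L,t)$. In the range $C\le\log(B/\epsilon)\le cL$,

$$\log N(\epsilon,\mathcal F(L))\asymp L^{d/2}\big(\log(B/\epsilon)\big)^{1+d/2}. \tag{7}$$

The constants depend only on $d$ and $R$.

The lower bound uses only equally spaced centers and $A_i=LI$. Learning the centers and receptive fields therefore costs just a constant factor in entropy. In return, the networks can resolve discontinuities.

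*Theorem 4:* Assume (2), and let $X$ have a density bounded by $M$. Suppose that

$$r(x)=g(x,\nabla\varphi(x))\quad\text{for almost all }x\in S,$$

where $\varphi:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz, and $g:\mathbb R^{2d}\to[-B,B]$ is $p$-Hölder with constant $M$, $0<p\le1$. Then the data-splitting estimate satisfies, uniformly in $g$ and $\varphi$,

$$\mathbf E\|\hat f_n-r\|_\mu^2\le C\big((\log n)^{d/2}/n\big)^{2p/(2p+d)}.$$

*Examples:* If $\varphi$ is the distance to a convex body, then $\|\nabla\varphi\|$ is almost everywhere the indicator of its complement. Piecewise Lipschitz functions with a jump across an unknown convex surface are thus estimated at the Lipschitz rate $n^{-2/(2+d)}$, up to a logarithm. For $d=1$, every function of bounded variation is a Lipschitz function of its own variation function, which is monotone. This gives the rate $n^{-2/3}(\log n)^{1/3}$, whereas linear methods are limited to $n^{-1/2}$ in the corresponding white noise model [6].

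Finally, we characterize consistency. Consider the kernels

$$K(v)=\exp(-(1+v)^\gamma),\qquad\gamma>0, \tag{8}$$

where $\gamma=1$ gives the Gaussian networks. Call estimates $\hat f_n\in\mathcal F(L_n)$ a *minimizing sequence* if $J_n(\hat f_n)-\inf_{\mathcal F(L_n)}J_n\to0$ in probability.

*Theorem 5:* For the kernel (8) and $h_n=L_n^{-1/2}$, the following are equivalent.

a) For every distribution with $X\in S$ and $|Y|\le B$, every minimizing sequence is weakly consistent.

b) $h_n\to0$ and $nh_n^{d\max\{1,\gamma\}}\to\infty$.

Under b), least squares estimates over $\mathcal F(L_n)$ are strongly consistent for these distributions. For $\gamma=1$, this last assertion holds without the restriction $X\in S$.

For $\gamma\le1$, b) is exactly the condition for consistency of the untrained kernel estimate (Devroye and Krzyżak [4]). The Gaussian is the lightest tail in (8) with this property.

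## III. Tools for the Proofs of the Theorems

### A. A Covering Adapted to a Convex Function

The first lemma is a functional version of the count of Macbeath regions by Arya *et al.* [1], from whom we take the use of volume products. The change of variables in its proof is Minty's parametrization of a monotone set.

Write $|P|$ for the volume and $P^\circ$ for the polar of a convex body $P$. We use the Rogers–Shephard inequality $|P-P|\le4^d|P|$, and the bound $|E||E^\circ|\ge c$ for symmetric $E$, which follows from John's theorem [18].

*Lemma 1:* Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable, with $\|\nabla\Psi\|\le M$ on $3S$, where $M\ge1$. Put

$$b_x(u)=\Psi(x+u)-\Psi(x)-\nabla\Psi(x)^Tu.$$

There are at most $CM^{d/2}$ points $x_j\in S$ and symmetric convex bodies $E_j\subset S$ such that $b_{x_j}\le1$ on $E_j$ and the sets $x_j+\frac12E_j$ cover $S$. Here $C$ depends only on $d$.

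*Proof:* Replacing $\Psi$ by $\Psi+\|x\|^2$ and $M$ by $7M$, we may assume $b_x(u)\ge\|u\|^2$. Define the convex bodies

$$P_x=\{u:b_x(u)\le1\}\subset S,\qquad E_x=P_x\cap(-P_x).$$

1) *Nearby bodies are comparable.* Let $y\in x+\frac12E_x$ and $u\in\frac12E_x$. At $y$ and $y\pm u$, the difference between $\Psi$ and its tangent plane at $x$ lies in $[0,1]$. Hence

$$b_y(u)+b_y(-u)=\Psi(y+u)+\Psi(y-u)-2\Psi(y)\le2.$$

Convexity gives $b_y(\pm u/2)\le1$, so $\frac14E_x\subset E_y$. If $y\in x+\frac18E_x$, it follows that $x\in y+\frac12E_y$, and we may exchange $x$ and $y$. Thus

$$\tfrac14E_x\subset E_y\subset4E_x\qquad\text{for }y\in x+\tfrac18E_x. \tag{9}$$

2) *A volume bound.* Consider the closed set

$$\Gamma=\{(y,s):y\in2S,\ s\in\nabla\Psi(y)+P_y^\circ\}.$$

Since $u/\max\{1,b_y(u)\}\in P_y$ for all $u$, every $(y,s)\in\Gamma$ satisfies

$$\Psi(z)\ge\Psi(y)+s^T(z-y)-1\qquad(z\in\mathbb R^d).$$

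Taking $z=y+s/\|s\|$ shows that $\|s\|\le M+1$. Adding the inequalities for two points of $\Gamma$ gives $(s-s')^T(y-y')\ge-2$.

Now substitute $a=s+My$. Then $\|a\|\le4M$, and two points of $\Gamma$ with the same $a$ satisfy $\|y-y'\|^2\le2/M$. By Fubini's theorem,

$$\int_{2S}|P_y^\circ|\,dy=|\Gamma|\le CM^dM^{-d/2}=CM^{d/2}. \tag{10}$$

Moreover, $E_y^\circ=\operatorname{conv}(P_y^\circ\cup-P_y^\circ)\subset P_y^\circ-P_y^\circ$, so $|P_y^\circ|\ge c/|E_y|$.

3) *Packing.* Suppose that $x_j\in S$ and that the sets $x_j+\frac1{34}E_{x_j}$ are disjoint. By (9), each contributes at least $c$ to the integral in (10). So there are at most $CM^{d/2}$ of them.

Choose a maximal such family. For $x\in S$, the set $x+\frac1{34}E_x$ meets some $x_j+\frac1{34}E_{x_j}$. Applying (9) twice at a common point gives $E_x\subset16E_{x_j}$. Therefore $x\in x_j+\frac{17}{34}E_{x_j}$. □

### B. Covering Numbers

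In this subsection, constants depend only on $d$ and $R$.

*Lemma 2:* For every $L\ge1$ there is a family of at most $\exp(CL^{d/2})$ classes $\mathcal U$ of functions $S\to[-1,1]$ with the following properties.

a) Every $f\in\mathcal F(L)$ equals $Bu/v$ on $S$, where $u$ and $v$ belong to the same class $\mathcal U$ and $v\ge e^{-2}$.

b) For every $\mathcal U$ and every $t\ge1$ there is a linear space $V$ of bounded functions, with $\dim V\le CD(L,t)$, such that every member of $\mathcal U$ is within $e^{-t}$ of $V$ in $\|\cdot\|_\infty$.

*Proof:* For a network (1), define on $\mathbb C^d$ the entire functions

$$Z(z)=\alpha\sum_ie^{Lz^Tz-q_i(z)},\qquad Z_w(z)=\alpha\sum_i\frac{w_i}Be^{Lz^Tz-q_i(z)}$$

where $\alpha>0$ is chosen so that $Z(0)=1$. Then $f=BZ_w/Z$. Call $\Phi=\log Z$, restricted to $\mathbb R^d$, the *potential* of the network.

Each exponent is convex on $\mathbb R^d$ and has gradient $2(LI-A_i)x+2A_ic_i$. Hence $\Phi$ is convex and $\|\nabla\Phi(x)\|\le2L(\|x\|+R)$. At $z=x+\mathrm iy$, the real part of an exponent equals its value at $x$ minus $y^T(LI-A_i)y$. Consequently

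$$|Z(x+\mathrm iy)|\le e^{\Phi(x)},\qquad|Z_w(x+\mathrm iy)|\le e^{\Phi(x)}. \tag{11}$$

Bronshtein's theorem [2] states that the convex functions on a fixed cube that are bounded by $M$ and $M$-Lipschitz have $\epsilon$-entropy at most $C(1+M/\epsilon)^{d/2}$ in the supremum norm. We can therefore select at most $\exp(CL^{d/2})$ potentials $\Phi_0$ such that every potential is within $1$ of one of them on $2S$.

For each selected $\Phi_0$, let $\mathcal U$ consist of the restrictions to $S$ of the functions $Fe^{-\Phi_0}$, where $F$ is entire, real on $\mathbb R^d$, and satisfies

$$|F(x+\mathrm iy)|\le e^{\Phi_0(x)}\qquad(x\in2S,\ y\in\mathbb R^d). \tag{12}$$

By (11), *part a)* holds with $u=Z_we^{-\Phi_0-1}$ and $v=Ze^{-\Phi_0-1}$.

For *part b)*, apply Lemma 1 to $\Phi_0/t$. We obtain a partition of $S$ into at most $C(1+L/t)^{d/2}$ Borel sets $S_j\subset x_j+\frac12E_j$. Let $\ell_j$ be the tangent plane of $\Phi_0$ at $x_j$. Then $0\le\Phi_0-\ell_j\le t$ on $x_j+E_j$.

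Let $F$ satisfy (12), and let $x\in S_j$. For complex $\zeta$ with $|\zeta|\le2$, the real part of $x_j+\zeta(x-x_j)$ lies in $x_j+E_j$. Hence

$$\big|(Fe^{-\ell_j})(x_j+\zeta(x-x_j))\big|\le e^t.$$

By Cauchy's estimate in $\zeta$, the homogeneous term of degree $m$ in the Taylor expansion of $Fe^{-\ell_j}$ about $x_j$ has modulus at most $e^t2^{-m}$ at $x$. The Taylor polynomial $Q_j$ of total degree $\lceil3t\rceil$ therefore has error at most $e^t2^{-3t}\le e^{-t}$ on $S_j$. Since $e^{\ell_j-\Phi_0}\le1$,

$$\Big\|Fe^{-\Phi_0}-\sum_j\mathbf 1_{S_j}e^{\ell_j-\Phi_0}Q_j\Big\|_\infty\le e^{-t}.$$

The sums in this display lie in a linear space that does not depend on $F$ and has dimension at most $C(1+L/t)^{d/2}t^d=CD(L,t)$. □

*Remark:* The approximation is linear in $F$. Apply the same argument to $\Phi_0(x)=\log\sum_je^{\beta x^Tc_j}$, with queries $x$ and keys $c_j$ in $S$. It approximates the attention matrix with row-wise $\ell_1$ error $\epsilon$ and rank $CD(\beta,\log(e/\epsilon))$. For $\beta\ge\log(e/\epsilon)$, this replaces the factor $\epsilon^{-d}$ in [21] by $\log^{d/2}(e/\epsilon)$.

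Let $0<\eta\le1$. Use part b) with $s=\log(e/\eta)$ in place of $t$, and cover the ball of radius $2$ in $V$ by at most $(1+8/\eta)^{\dim V}$ balls of radius $\eta/2$. This gives

$$\log N(\eta,\mathcal U)\le CsD(L,s)\le CL^{d/2}\log^{d+1}(e/\eta). \tag{13}$$

Using (13) at the scale $\eta=1/n$ would lose a factor $\log n$ in (6). The next lemma avoids this loss. For points $x_1,\dots,x_n\in S$, write $\langle\xi,g\rangle_n=\frac1n\sum_i\xi_ig(x_i)$, and let $\|\cdot\|_n$ be the associated seminorm. Call $\xi_i$ *$\sigma$-sub-Gaussian* if $\mathbf Ee^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

*Lemma 3:* Let $\|r\|_\infty\le B$, and let $\xi_1,\dots,\xi_n$ be independent and $\sigma$-sub-Gaussian. For all $x_1,\dots,x_n\in S$ and $L,t\ge1$,

$$\mathbf E\sup_{f\in\mathcal F(L)}\big\{\langle\xi,f-r\rangle_n-\|f-r\|_n^2\big\}\le C\Big(\frac{\sigma^2D(L,t)}n+\sigma Be^{-t}\Big).$$

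*Proof:* For each class $\mathcal U$, take $V$ from Lemma 2 b) and put $W=V+rV$. Let $\mathcal T$ be the union, over all $\mathcal U$, of the sets

$$\{\psi/v:\ \psi\in W,\ \|\psi\|_n\le1,\ v\in\mathcal U,\ v\ge e^{-2}\}.$$

It contains $0$, and its members have seminorm at most $e^2$. Within one such set,

$$\|\psi/v-\psi'/v'\|_n\le e^2\|\psi-\psi'\|_n+e^4\|v-v'\|_\infty.$$

We cover the choices of $\mathcal U$, $v$, and $\psi$ separately. By (13), for $\eta\le1$ the $\eta$-entropy $\mathcal E(\eta)$ of $\mathcal T$ in $\|\cdot\|_n$ satisfies

$$\mathcal E(\eta)\le CL^{d/2}\log^{d+1}(e/\eta)+CD(L,t)\log(e/\eta)\le CD(L,t)\log^{d+1}(e/\eta).$$

Put $\zeta=\sup_{\tau\in\mathcal T}\langle\xi,\tau\rangle_n$. Dudley's inequality [23, Sec. 2.2] gives

$$(\mathbf E\zeta^2)^{1/2}\le\frac{C\sigma}{\sqrt n}\int_0^{2e^2}\sqrt{1+\mathcal E(\eta)}\,d\eta\le C\sigma\sqrt{\frac{D(L,t)}n}.$$

Now let $f=Bu/v$ as in Lemma 2 a). Then $f-r=(Bu-rv)/v$, and $Bu-rv$ is within $2Be^{-t}$ of some $\psi\in W$. Thus $f-r=\psi/v+\rho$ with $\|\rho\|_\infty\le2e^2Be^{-t}$. Since $v\le1$, we have $\|\psi\|_n\le\|f-r\|_n+\|\rho\|_\infty$. Together with $\zeta\le e^2\|\xi\|_n$, this yields

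$$\langle\xi,f-r\rangle_n\le\zeta\|\psi\|_n+\|\xi\|_n\|\rho\|_\infty\le\zeta\|f-r\|_n+CBe^{-t}\|\xi\|_n.$$

The claim follows from $\zeta a-a^2\le\zeta^2/4$ and $\mathbf E\|\xi\|_n\le\sigma$. □

### C. Approximation Results

We correct the weights by deconvolution, as is customary in Gaussian approximation [11], [15]. A real trigonometric polynomial $T=\sum_\omega a_\omega e^{\mathrm i\omega^Tx}$ has degree at most $\Omega$ if the sum runs over $\mathbb Z^d\cap[-\Omega,\Omega]^d$. Define

$$T^\sharp=\sum_\omega a_\omega e^{\|\omega\|^2/(4L)}e^{\mathrm i\omega^Tx}=\sum_{j\ge0}\frac{(-\Delta)^jT}{j!\,(4L)^j}.$$

Bernstein's inequality [22] gives $\sup|\Delta T|\le d\Omega^2\sup|T|$, with suprema over $\mathbb R^d$. Hence

$$\sup|T^\sharp|\le e^{d\Omega^2/(4L)}\sup|T|. \tag{14}$$

*Lemma 4:* Let $T$ have degree at most $\Omega$, let $\sup|T^\sharp|\le B$, and let $\theta\ge\max\{\Omega,\sqrt L\}$. The network $f$ with centers $c\in(\pi/\theta)\mathbb Z^d\cap RS$, weights $T^\sharp(c)$, and matrices $LI$ satisfies

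$$\|f-T\|_\infty\le CB\eta,\qquad\eta:=(2\Omega+1)^de^{-\theta^2/(4L)}+e^{-L(R-1)^2/2}.$$

*Proof:* Put $G(x)=(\pi L/\theta^2)^{d/2}e^{-L\|x\|^2}$. By Poisson summation,

$$\sum_{c\in(\pi/\theta)\mathbb Z^d}e^{\mathrm i\omega^Tc}G(x-c)=\sum_{m\in\mathbb Z^d}e^{\mathrm i(\omega+2\theta m)^Tx}e^{-\|\omega+2\theta m\|^2/(4L)}.$$

For $\omega\in[-\Omega,\Omega]^d$ we have $\|\omega+2\theta m\|\ge\theta\|m\|$. So the terms with $m\ne0$ contribute at most $Ce^{-\theta^2/(4L)}$. For $x\in S$, the centers outside $RS$ contribute at most

$$e^{-L(R-1)^2/2}(\pi L/\theta^2)^{d/2}\sum_ce^{-L\|x-c\|^2/2}\le Ce^{-L(R-1)^2/2}.$$

Let $F_1=\sum T^\sharp(c)G(\cdot-c)$ and $F_0=\sum G(\cdot-c)$, summed over the centers in $RS$. The polynomial $T^\sharp$ has at most $(2\Omega+1)^d$ coefficients, each bounded by $B$. Hence $\|F_1-T\|_\infty\le CB\eta$ and $\|F_0-1\|_\infty\le C\eta$. Finally, $f-T=f(1-F_0)+(F_1-T)$. □

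We shall also use **mixtures of nodes**. Let $K$ be continuous and positive, let $\nu\ne0$ be a finite measure on $RS$, and let $w$ be measurable with $|w|\le B$. Then

$$\frac{\int w(c)K(L\|x-c\|^2)\,\nu(dc)}{\int K(L\|x-c\|^2)\,\nu(dc)} \tag{15}$$

is a limit of members of $\mathcal F(L)$, uniformly on compact sets. To see this, divide $RS$ into small cells and give each cell one center and the average of $w$ over the cell. Then approximate the masses by rational numbers and realize them by repeating nodes.

### D. Other Kernels

*Lemma 5:* Let $K$ be the kernel (8), and put $\Lambda=L^{\max\{1,\gamma\}}$.

a) On any fixed cube, the members of $\mathcal F(L)$ are $C\Lambda$-Lipschitz, and their $\epsilon$-entropy in the supremum norm is at most $C_\epsilon\Lambda^{d/2}$.

b) There is a positive function $\kappa=\kappa_L$ on $2S$ with $\kappa(0)=1$ and

$$c\,\mathbf 1_{\{\Lambda\|z\|^2\le1\}}\le\kappa(z)\le C\exp\big(-c(\Lambda\|z\|^2)^{\min\{1,\gamma\}}\big) \tag{16}$$

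such that, for every finite measure $\nu\ne0$ on $S$ and every measurable $w$ with $|w|\le B$, the function

$$f_{\nu,w}(x)=\frac{\int w(y)\kappa(x-y)\,\nu(dy)}{\int\kappa(x-y)\,\nu(dy)}$$

lies in the $\|\cdot\|_\infty$-closure of $\mathcal F(L)$.

*Proof:* On the cube, $q_i\le CL$, $\|\nabla q_i\|\le CL$, and $\|\nabla q_i\|^2\le4Lq_i$. So the gradient and the Hessian of $\log K(q_i)$ are bounded by $CL(1+q_i)^{\gamma-1}\le C\Lambda$. Now

$$\log(f/B+2)=\log\sum_i(w_i/B+2)K(q_i)-\log\sum_iK(q_i).$$

Add $C\Lambda\|x\|^2-\log\sum_iK(q_i(0))$ to both logarithms on the right. Both become convex, $C'\Lambda$-Lipschitz, and bounded by $C'\Lambda$. *Part a)* follows from Bronshtein's theorem.

For *part b)* with $\gamma\le1$, take $\kappa(z)=eK(L\|z\|^2)$ and use (15).

For $\gamma>1$, write $K(L\|z\|^2)=e^{-\Lambda\psi(z)}$ with $\psi(z)=(1/L+\|z\|^2)^\gamma$. Fix $a$ with $\|a\|=R-1$, and put

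$$\kappa(z)=\exp\big(-\Lambda[\psi(a+z)-\psi(a)-\nabla\psi(a)^Tz]\big).$$

On $(R+1)S$, the eigenvalues of $\nabla^2\psi(z)$ lie between $2\gamma\|z\|^{2\gamma-2}$ and $C$. By Taylor's formula with integral remainder, the bracket lies between $c\|z\|^2$ and $C\|z\|^2$ for $z\in2S$. This proves (16).

A node with center $y-a$ and mass $\exp(-\Lambda\nabla\psi(a)^Ty)$ contributes

$$\kappa(x-y)\exp\big(-\Lambda\psi(a)-\Lambda\nabla\psi(a)^Tx\big).$$

The second factor does not depend on $y$ and cancels in (15). □

## IV. Proofs of the Theorems

*Proof of Theorem 1:* Put $g=f-r$ and $\xi_i=Y_i-r(X_i)$. The expression inside the supremum in (3) equals

$$\Big[\|g\|_\mu^2-\tfrac32\|g\|_n^2\Big]+\tfrac12\Big[\langle8\xi,g\rangle_n-\|g\|_n^2\Big].$$

Lemma 3, applied conditionally on $X_1,\dots,X_n$, bounds the expected supremum of the second bracket.

For the first bracket we symmetrize with an offset, as in [14]. Let $\|\cdot\|_{n'}$ refer to an independent copy of the sample, and let $\varepsilon_i$ be independent random signs. We have

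$$\|g\|_{n'}^2-\tfrac32\|g\|_n^2=\tfrac54\big(\|g\|_{n'}^2-\|g\|_n^2\big)-\tfrac14\big(\|g\|_{n'}^2+\|g\|_n^2\big).$$

The last term is invariant under exchanging an observation with its copy. Hence

$$\mathbf E\sup_g\Big[\|g\|_\mu^2-\tfrac32\|g\|_n^2\Big]\le\tfrac12\mathbf E\sup_g\big[5\langle\varepsilon,g^2\rangle_n-\|g\|_n^2\big]\le\tfrac12\mathbf E\sup_g\big[\langle20B\varepsilon,g\rangle_n-\|g\|_n^2\big].$$

The second inequality is the contraction argument, applied to one sign at a time. Indeed, $|g|\le2B$, so for any bounded functional $A$ and $g_i=g(X_i)$,

$$\mathbf E_{\varepsilon_i}\sup_g\big[A(g)+\varepsilon_ig_i^2\big]\le\tfrac12\sup_{g,\tilde g}\big[A(g)+A(\tilde g)+4B|g_i-\tilde g_i|\big]=\mathbf E_{\varepsilon_i}\sup_g\big[A(g)+4B\varepsilon_ig_i\big].$$

A second application of Lemma 3 completes the proof. □

*Proof of Theorem 2:*

1) *Approximation error:* Multiply $r$ by a smooth cutoff with values in $[0,1]$ that equals $1$ on $S$ and vanishes outside $2S$. Let $\tilde r$ be the $2\pi$-periodic extension of the product. By Jackson's theorem [22], for every $\Omega\ge1$ there is a trigonometric polynomial $T_\Omega$ of degree at most $\Omega$ with $\sup|\tilde r-T_\Omega|\le C\Omega^{-p}$.

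Take $\Omega_0=L^{1/4}$ and $\Omega=(pL\log L/(2d))^{1/2}$, with $L$ large. Apply (14) separately to $T_{\Omega_0}$ and to $T_\Omega-T_{\Omega_0}$. This gives

$$\sup|T_\Omega^\sharp|\le e^{d/(4\sqrt L)}\big(B/2+CL^{-p/4}\big)+CL^{p/8}L^{-p/4}\le B$$

for $L\ge L_0(d,p,H,B)$. Lemma 4, with $\theta$ as in (5), provides $f_0\in\mathcal G(L)$ with

$$\|f_0-r\|_\infty\le C\big(\Omega^{-p}+\Omega^dL^{-p-d}+e^{-L(R-1)^2/2}\big)\le C(L\log L)^{-p/2}.$$

For $2\le L<L_0$, the final bound holds with $f_0=0$ after enlarging $C$.

2) *Estimation error:* By (4), the estimates in a) have risk at most

$$C(L_n\log L_n)^{-p}+C\,\frac{((L_n+\log n)\log n)^{d/2}}n.$$

Both $L_n\log L_n$ and $(L_n+\log n)\log n$ are of order $n^{2/(2p+d)}$. This proves a). Lattice networks have at most $C(L_n\log L_n)^{d/2}\le C'n^{d/(2p+d)}$ nodes, so b) is a special case of a).

3) *Data splitting* (cf. [10, Ch. 7]): For a class of $m$ functions bounded by $B$, the bound of Lemma 3 holds with right-hand side $C\sigma^2\log(2m)/n$. To see this, let $\mathcal T$ consist of $0$ and the normalized differences $(f-r)/\|f-r\|_n$. Repeat the proof of Theorem 1 for this class, conditionally on the first part of the sample. The selected estimate then has risk at most twice the smallest risk of the candidates, plus $C(\log\log n)/n$. One candidate has $2^j\asymp L_n$, which proves c). □

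*Proof of Theorem 3:* The map $(u,v)\mapsto u/v$ is Lipschitz on $[-1,1]\times[e^{-2},1]$. The upper bound therefore follows from Lemma 2 a) and the first inequality in (13).

For the lower bound, let $\epsilon=Be^{-t}$, $\Omega=(2Lt/d)^{1/2}$, and $b=\lceil\pi\sqrt d\,\rceil$. Consider the real trigonometric polynomials of degree at most $\Omega$ with frequencies in $b\mathbb Z^d$. They form a space of dimension $m\ge(\Omega/b)^d$. Since $S$ contains a full period, $\|T\|_\infty=\sup|T|$ on this space.

By (14), every $T$ in its ball of radius $Be^{-t/2}$ has $\sup|T^\sharp|\le B$. Letting $\theta\to\infty$ in Lemma 4 shows that the distance from $T$ to $\mathcal F(L)$ is at most $CBe^{-L(R-1)^2/2}$. This is less than $\epsilon$ in the stated range.

An $\epsilon$-cover of $\mathcal F(L)$ thus yields a cover of this ball by balls of radius $4\epsilon$ within the space. Comparing volumes gives

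$$\log N(\epsilon,\mathcal F(L))\ge m\log(e^{t/2}/4)\ge cL^{d/2}t^{1+d/2}.\qquad\square$$

*Proof of Theorem 4:* We show that $\inf_{f\in\mathcal F(L)}\|f-r\|_\mu^2\le CL^{-p}$. The theorem then follows from (4) with $L\asymp(n/(\log n)^{d/2})^{2/(2p+d)}$ and from step 3) above.

Put $\psi=\varphi+\|x\|^2/2$. Its convex conjugate $\psi^*$ has a $1$-Lipschitz gradient, and $\nabla\psi^*(\nabla\psi(x))=x$ wherever $\psi$ is differentiable. The function

$$w(s)=g\big(\nabla\psi^*(s),\,s-\nabla\psi^*(s)\big)$$

is therefore $p$-Hölder. Moreover, $w(s_x)=r(x)$ for almost all $x\in S$, where $s_x=\nabla\psi(x)$.

Let $\rho=M+1$ and $\lambda=2L/\rho$. Let $\nu_x$ be the probability measure on $\rho S$ with density proportional to $\exp(\lambda(x^Ts-\psi^*(s)))$. The function $f(x)=\int w\,d\nu_x$ has the form (15), with centers $s/\rho$. By Jensen's inequality,

$$|f(x)-r(x)|^2\le C\Big(\int\|s-s_x\|^2\,\nu_x(ds)\Big)^p. \tag{17}$$

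The density of $\nu_x$ is log-concave with mode $s_x\in\rho S$. So $\nu_x$ is a mixture of uniform distributions on convex sets containing $s_x$. Under $\nu_x$, the vector $s-s_x$ is consequently distributed as $U^{1/d}W$, with $U$ uniform on $[0,1]$ and independent of $W$ (cf. [5]). Since $(\mathbf EU^{1/d})^2/\mathbf EU^{2/d}=1-(d+1)^{-2}$, it follows that

$$\int\|s-s_x\|^2\,\nu_x(ds)\le(d+1)^2\operatorname{tr}\operatorname{Cov}(\nu_x).$$

The mean $m(x)$ of $\nu_x$ satisfies $\|m(x)\|\le\rho$ and $\operatorname{div}m(x)=\lambda\operatorname{tr}\operatorname{Cov}(\nu_x)$. By the divergence theorem, $\int_S\operatorname{tr}\operatorname{Cov}(\nu_x)\,dx\le C/L$. Integrating (17) and using Jensen's inequality once more proves the claim. □

*Proof of Theorem 5:* Put $\Lambda_n=L_n^{\max\{1,\gamma\}}$ and $a_n=n\Lambda_n^{-d/2}$. Condition b) says that $\Lambda_n\to\infty$ and $a_n\to\infty$.

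1) *Sufficiency:* Lemma 5 a) and Hoeffding's inequality give

$$\mathbf P\Big(\sup_{f\in\mathcal F(L_n)}|J_n(f)-J(f)|>\epsilon\Big)\le2\exp\big(C_\epsilon\Lambda_n^{d/2}-c_\epsilon n\big),$$

which is summable under b). If $w$ is continuous and $\nu$ is Lebesgue measure on $S$, then $f_{\nu,w}\to w$ uniformly on $S$ by (16). Continuous functions bounded by $B$ approximate $r$ in $L_2(\mu)$, so $\inf_{\mathcal F(L_n)}J\to J(r)$. This proves a) and strong consistency.

Let now $\gamma=1$ and let $X$ be arbitrary. The same argument applies on $QS$ for each fixed $Q\ge1$. Indeed, centers $y/Q$, $y\in QS$, with masses $\exp(L\|y\|^2(Q^{-2}-Q^{-1}))$ produce the kernel $\exp(-L\|x-y\|^2/Q)$ in (15). The complement of $QS$ contributes at most $4B^2\mathbf P(\|X\|>Q)$ to $J$, and at most the empirical counterpart of this quantity to $J_n$. Let $n\to\infty$ and then $Q\to\infty$.

2) *Necessity:* Let $X$ be uniform on $S$. If $\Lambda_n$ is bounded along a subsequence, the networks are uniformly Lipschitz along it. They then cannot approximate $r(x)=B\operatorname{sign}x^{(1)}$.

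It remains to consider a subsequence along which $a_n\to a<\infty$. Let $Y=\pm B$ with equal probabilities, independently of $X$, so that $r=0$. By (16),

$$\mathbf E\sum_{j=1}^n\kappa(x-X_j)\le Ca_n\qquad(x\in S). \tag{18}$$

*Case $a=0$.* Let $\nu$ be the sum of the unit masses at the $X_j$ and $\sqrt{a_n}\,\Lambda_n^{d/2}$ times Lebesgue measure on $S$. Put $w(X_j)=Y_j$, and $w=B$ elsewhere. By (16), the continuous part of $\nu$ contributes between $c\sqrt{a_n}$ and $C\sqrt{a_n}$ to the denominator of $f=f_{\nu,w}$. Hence (18) gives

$$\mathbf E|f(X_1)-Y_1|\le C(a_n+\sqrt{a_n}),\qquad\mathbf E|f(X)-B|\le C\sqrt{a_n}.$$

Networks within $1/n$ of $f$ have empirical risk tending to $0$ but converge to $B$ in $L_2(\mu)$. Completed by least squares estimates off the subsequence, they form an inconsistent minimizing sequence.

*Case $a>0$.* Omit the continuous part of $\nu$. Independence of the labels, (18), and Jensen's inequality give

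$$\mathbf E[Y_1f(X_1)]\ge B^2/(1+Ca_n)\ge\delta B^2$$

for some fixed $\delta\in(0,1)$. Therefore $\mathbf EJ_n(\delta f)\le(1-\delta^2)B^2$. On the other hand, $J_n(\hat f_n)\ge B^2-\frac{2B}n\sum_i|\hat f_n(X_i)|$. So every minimizing sequence satisfies, along the subsequence,

$$\liminf\ \mathbf E\,\frac1n\sum_{i=1}^n|\hat f_n(X_i)|\ge\delta^2B/2. \tag{19}$$

Suppose that such a sequence is weakly consistent, and fix $\epsilon>0$. By Lemma 5 a), $\mathcal F(L_n)$ has an $\epsilon$-cover with at most $e^{C_\epsilon n}$ members. For a member $g$, put $A_g=\{|g|>2\epsilon\}$. The probability that some $A_g$ with $\mu(A_g)\le\eta$ contains at least $\epsilon n$ sample points is at most $e^{C_\epsilon n}2^n\eta^{\epsilon n}$. Fix $\eta>0$ so small that this tends to $0$.

If $g$ is within $\epsilon$ of $\hat f_n$, then $A_g\subset\{|\hat f_n|>\epsilon\}$. By consistency, $\mu(A_g)\le\eta$ with probability tending to $1$. Hence $\frac1n\sum_i|\hat f_n(X_i)|\le(3+B)\epsilon$ with probability tending to $1$. For small $\epsilon$ this contradicts (19). □

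## V. Conclusion

With bounded weights and centers, the capacity of Gaussian NRBF networks is controlled by their smallest bandwidth, however many nodes they have. Training all parameters preserves the exact minimax rate for every smoothness and allows the networks to adapt to discontinuities. The rates proved here concern the Gaussian kernel, bounded designs, and fixed dimension. Exact rates for the other kernels in (8), and adaptation to designs of low intrinsic dimension, are not treated.
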